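# Optimal Dimension and Stopping in Latent Diffusion Models with Arbitrary Covariance and Ambient Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2025) showed that the best latent dimension of a Gaussian latent diffusion model depends on when sampling is stopped. When the autoencoder is learned by PCA, their characterization needs many more training points $n$ than ambient dimensions $D$. We remove this restriction. For every covariance and every $D$, we locate the best latent dimension below any budget $m\ll n$, at all stopping times, through an explicit deterministic threshold. The relative error of the threshold is at most of order $((m+\log n)/n)^{1/4}$, with a universal constant. An explicit condition ensures that no dimension above the budget does better. No eigengap is assumed, and PCA need not be consistent. In the original regime, we obtain narrower uncertainty windows around the switching times. When $D\gg n$, the conclusions can change: the optimal dimension may decrease during sampling, and the gain from early stopping may persist as $n\to\infty$.

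## 1 Introduction

A latent diffusion model (LDM; Rombach et al., 2022) runs a diffusion on the codes of an autoencoder and decodes the result. Its user must choose the dimension $d$ of the codes and the time $t$ at which the backward process stops. Wu et al. (2025) studied these two choices for data $\mathcal N(0,\Sigma)$ and linear autoencoders. When $\Sigma$ is known, they partition time into intervals on which the dimensions $1,2,\dots,D$ are successively optimal in Fréchet distance.

Their most general result on this question, Proposition 4.5, lets both the autoencoder and the score be estimated from $n$ observations. Write $\lambda_j$ and $\hat\lambda_j$ for the true and empirical eigenvalues. That proposition perturbs the formula for each switching time by the additive amount $4S(\Sigma)\varepsilon_u$, where
$$S(\Sigma)=\sum_{j\le D}\max(\lambda_j^{1/2},\lambda_j),\qquad \varepsilon_u\asymp\sqrt{(D+u)/n},$$
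and $u$ is a confidence parameter. The $d$-th interval is defined only if this amount is below $\hat\lambda_d$, which requires
$$n\gtrsim (D+u)\,S(\Sigma)^2/\hat\lambda_d^2 .$$
Latent models, however, are meant for large $D$. We give a characterization whose sample size requirement involves only the latent dimensions being compared.

**Contributions and organization.** We keep the model of Wu et al., recalled in Section 3.

- We show that the effect of one more latent coordinate is controlled by two variances of the corresponding principal score on new data: its marginal variance, and its variance given the preceding scores. This already removes the factor $S(\Sigma)$ (Section 4.1).
- Our main result, Theorem 4.3, computes both variances for arbitrary $\Sigma$ and $D$, and deduces the optimal dimension at each time. It also justifies using the autoencoder's test reconstruction error to select the dimension (Section 4.2).
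- We describe a regime with $D\gg n$ in which the optimal dimensions appear in reverse order, and we examine which parts of the theorem can be sharpened (Section 5).

## 2 Related work

**Stopping time and dimension in diffusion models.** The closest work is Wu et al. (2025), from which we take the model, the question and the population thresholds. Hurault et al. (2025) analyze stopping for Gaussian data without an autoencoder. Wang et al. (2026) apply random matrix theory to the consistency of diffusion models, and George and Macris (2026) apply it to rank constraints in score matching. Kim (2026) optimizes the rank of a regularized PCA model for isotropic data under a Kullback–Leibler criterion. We know of no earlier extension of Proposition 4.5 of Wu et al. to $D\gtrsim n$.

**Principal components in high dimension.** The deterministic formulas below come from the theory of spiked matrices (Baik et al., 2005; Bai and Yao, 2012) and of eigenvalue shrinkage (Ledoit and Péché, 2011). We claim no novelty for them.

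Donoho et al. (2018) optimize shrinkage, under the Fréchet loss among others, for finitely many spikes over an identity covariance. Bloemendal et al. (2016) describe the eigenvectors of that model near its phase transition. Ding et al. (2024) find the limiting test variance of each empirical component when $D\asymp n$, the bulk spectrum is bounded and regular, and the spikes are finitely many and separated. Han (2022) uses Gaussian comparison to obtain a dimension-free formula for $\|\hat\Sigma-\Sigma\|$. For recent work on ultra-high dimension, dimension-free spectral laws and reconstruction risk, see Seo (2026), Cheng (2026) and arXiv:2612.16989.

Our problem requires the *conditional* test variances of a growing number of components, in relative error and uniformly over all spectra. Establishing this is the main technical step.

## 3 Notations and problem setup

**Latent diffusion.** Let $X_1,\dots,X_n$ be independent with law $p_0=\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_D>0$. Singular covariances are covered by restricting to their range. The matrix $\hat\Sigma=\frac1n\sum_iX_iX_i^\top$ has almost surely $N=\min(n,D)$ positive eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_N$, with orthonormal eigenvectors $\hat o_1,\dots,\hat o_N$.

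The autoencoder of dimension $d\le N$ projects onto $\hat o_1,\dots,\hat o_d$. The latent diffusion is variance preserving, with noise variance $a_t^2$ at forward time $t\in[0,T]$. Its score and initial law are computed from $\hat\Sigma$. At backward time $t$, put
$$s=a_{T-t}^2\in[0,1),\qquad v_j(t)=s+(1-s)\hat\lambda_j .$$
Thus $s$ decreases to $0$ as $t$ increases to $T$. The decoded sample has law $\mathcal N(0,V_{d,t})$, with $V_{d,t}=\sum_{j\le d}v_j(t)\hat o_j\hat o_j^\top$ (Wu et al., 2025, Section 3).

**Problem setup.** We minimize the squared Fréchet distance to $p_0$,
$$\Delta_{d,t}=\operatorname{tr}\Sigma+\operatorname{tr}V_{d,t}-2\operatorname{tr}\big(V_{d,t}^{1/2}\Sigma V_{d,t}^{1/2}\big)^{1/2}.$$
This is $\Delta_{d,t,\hat O}(\hat\Sigma)$ in the notation of Wu et al. We allow $d=0$, for which $\Delta_{0,t}=\operatorname{tr}\Sigma$.

Let $M_j=(\hat o_i^\top\Sigma\hat o_k)_{i,k\le j}$ be the covariance of the first $j$ scores of a new observation. The marginal and conditional variances of the $j$-th score are
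$$r_j=(M_j)_{jj},\qquad \underline r_j=1/(M_j^{-1})_{jj}.$$
The test reconstruction error of the autoencoder is $\mathcal R_d=\operatorname{tr}\Sigma-\sum_{j\le d}r_j$.

The letters $c,C$ denote positive universal constants, which may change between occurrences. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

## 4 Optimal dimension at each stopping time

We first compare consecutive dimensions for a fixed training sample, and then take the randomness of the sample into account. All proofs are in the Appendix.

### 4.1 The effect of one latent coordinate

Although $\Sigma$ and $\hat\Sigma$ need not commute, the increments of $\Delta_{d,t}$ have a scalar form.

**Proposition 4.1.** *For $1\le j\le N$ and $t\in[0,T]$, there is $\theta_j(t)\in[\underline r_j,r_j]$ such that*
$$\Delta_{j,t}-\Delta_{j-1,t}=v_j(t)-2\sqrt{v_j(t)\theta_j(t)}.\tag{1}$$

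So the $j$-th coordinate improves the model exactly when $v_j(t)<4\theta_j(t)$. When $n$ is much larger than $D$, the two bounds on $\theta_j$ are easy to compare.

**Proposition 4.2.** *Suppose $(1-\alpha)\Sigma\preceq\hat\Sigma\preceq(1+\alpha)\Sigma$ with $0\le\alpha<1$. Then, for all $j$,*
$$\frac{\hat\lambda_j}{1+\alpha}\le\underline r_j\le r_j\le\frac{\hat\lambda_j}{1-\alpha},\qquad \underline r_j\ge(1-\alpha^2)r_j .$$
*Moreover, $d$ is the unique optimal dimension whenever*
$$s(1-\hat\lambda_d)<\frac{3-\alpha}{1+\alpha}\hat\lambda_d\qquad\text{and}\qquad s(1-\hat\lambda_{d+1})>\frac{3+\alpha}{1-\alpha}\hat\lambda_{d+1}.$$
*The first condition is omitted for $d=0$, and the second for $d=D$.*

With $\alpha=\varepsilon_u$, the hypothesis is the event on which Wu et al. work. Their uncertainty, of order $S(\Sigma)\varepsilon_u$, is reduced to order $\hat\lambda_d\varepsilon_u$. The hypothesis is impossible when $D>n$, so that case needs a different argument.

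### 4.2 Arbitrary covariance and ambient dimension

Fix a budget $1\le m\le D$. The eigenvalues beyond the budget enter through
$$\psi(\ell)=\ell+\frac1n\sum_{k>m}\frac{\ell\lambda_k}{\ell-\lambda_k}.$$
If $m<D$, this function is strictly convex on $(\lambda_{m+1},\infty)$. Its minimizer $\kappa$ on that interval solves
$$\frac1n\sum_{k>m}\frac{\lambda_k^2}{(\kappa-\lambda_k)^2}=1.\tag{2}$$
If $m=D$, then $\psi(\ell)=\ell$ and we set $\kappa=0$. For $j\le m$, define
$$\ell_j=\max(\lambda_j,\kappa),\qquad \psi_j=\psi(\ell_j),\qquad \rho_j=\ell_j^2/\psi_j .$$
The numbers $\psi_j$ and $\rho_j$ predict the training and test variances of the $j$-th score. The predicted value of $v_j(t)/\theta_j(t)$ is therefore $\Gamma_t(\ell_j)$, where
$$\Gamma_t(\ell)=\big(s+(1-s)\psi(\ell)\big)\frac{\psi(\ell)}{\ell^2}.$$
Finally, for $u\ge\log n$, put
$$\varepsilon=\sqrt{\frac{m+u}{n}},\qquad \delta_j=\varepsilon+\sqrt\varepsilon\,\frac{\kappa}{\ell_j}.$$

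**Theorem 4.3.** *There are universal constants $c,C>0$ with the following property. Let $D$ and $\Sigma$ be arbitrary, let $1\le m\le D$ and $u\ge\log n$, and suppose $\varepsilon\le c$. With probability at least $1-e^{-u}$, the following hold for all $t\in[0,T]$.*

*(i) For every $j\le m$,*
$$|\hat\lambda_j-\psi_j|\le C\varepsilon\ell_j,\qquad (1-C\delta_j)\rho_j\le\underline r_j\le\theta_j(t)\le r_j\le(1+C\delta_j)\rho_j .$$

*(ii) Define*
$$d^-(t)=\#\{j\le m:\Gamma_t(\ell_j)\le4-C\delta_j\},\qquad d^+(t)=\#\{j\le m:\Gamma_t(\ell_j)<4+C\delta_j\}.$$
*The map $d\mapsto\Delta_{d,t}$ is strictly decreasing on $\{0,\dots,d^-(t)\}$ and strictly increasing on $\{d^+(t),\dots,m\}$. In particular, $d$ is its unique minimizer on $\{0,\dots,m\}$ whenever*
$$\Gamma_t(\ell_d)\le4-C\delta_d\qquad\text{and}\qquad\Gamma_t(\ell_{d+1})\ge4+C\delta_{d+1}.\tag{3}$$
*The first condition is omitted for $d=0$, and the second for $d=m$.*

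*(iii) If $m<D$ and $\Gamma_t(\kappa)\ge C$, the map is also strictly increasing on $\{m,\dots,N\}$. The minimizers in (ii) are then optimal among all PCA dimensions.*

The errors are at most of order $((m+u)/n)^{1/4}$, whatever $D$, the condition number and the eigengaps. In particular, the theorem covers components at or below the level $\kappa$, where eigenvalues stop separating from the bulk. All components with $\lambda_j\le\kappa$ share one threshold. Hence dimensions strictly between $\#\{j:\lambda_j>\kappa\}$ and $m$ can be optimal only while $\Gamma_t(\kappa)=4+O(\sqrt\varepsilon)$, however well separated the population eigenvalues are.

When the tail of the spectrum is negligible, we recover the population partition of Wu et al., whose switches occur at $s(1-\lambda_d)=3\lambda_d$.

**Corollary 4.4.** *Let $1\le d<D$ and $u\ge\log n$. Consider either of the following cases:*

*(a) $\Sigma$ is arbitrary, $n\ge C(D+u)$, and $\eta=C\sqrt{(D+u)/n}$;*

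*(b) $\lambda_k=k^{-\beta}$ with $\beta>1$, $D$ is arbitrary, $n\ge C_\beta(d+u)$, and $\eta=C_\beta((d+u)/n)^{1/4}$.*

*With probability at least $1-e^{-u}$, $d$ is the unique optimal dimension in $\{0,\dots,N\}$ at all times such that*
$$s(1-\lambda_d)\le(3-\eta)\lambda_d\qquad\text{and}\qquad s(1-\lambda_{d+1})\ge(3+\eta)\lambda_{d+1}.$$

Wu et al. also propose judging an LDM from its autoencoder alone. Summing (1) and using (i) gives, for all $d\le m$ and all $t$,
$$0\le\Delta_{d,t}-\mathcal R_d-\sum_{j\le d}\Big(\sqrt{v_j(t)}-\sqrt{r_j}\Big)^2\le C\sum_{j\le d}\delta_j\sqrt{v_j(t)r_j}.$$
Up to a factor $1+O(\delta_j)$, coordinate $j$ is worth keeping exactly when $v_j(t)<4(\mathcal R_{j-1}-\mathcal R_j)$. This rule uses only training eigenvalues and test reconstruction errors, and it remains valid when PCA is inconsistent.

## 5 Stopping when the dimension exceeds the sample size

We now consider a few strong directions accompanied by many weak ones. Here the condition in Theorem 4.3(iii) holds at every time, so the dimension and the stopping time can be optimized jointly.

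**Corollary 5.1.** *Fix $m$ and $\lambda_1,\dots,\lambda_m$. Let $n\to\infty$, with $\lambda_{m+1}\to0$ and $\frac1n\sum_{k>m}\lambda_k\to\bar\nu\in(0,\infty)$. With probability tending to one, every optimal dimension at every time is at most $m$. Moreover, in probability and uniformly in $d\le m$ and $t$,*
$$\Delta_{d,t}-\operatorname{tr}\Sigma\longrightarrow\sum_{j\le d}\Big(\bar v_j-2\lambda_j\sqrt{\frac{\bar v_j}{\lambda_j+\bar\nu}}\Big),\qquad \bar v_j=s+(1-s)(\lambda_j+\bar\nu).$$

At $t=T$ the $j$-th term equals $\bar\nu-\lambda_j$. A fully denoised model should therefore discard the components with $\lambda_j<\bar\nu$, even though $\Sigma$ has full rank and the score is unconstrained.

For example, take $m=2$, $(\lambda_1,\lambda_2)=(2,3/4)$, $\bar\nu=1$ and $a_T^2\ge5/6$. The first term is always negative, and the second is negative exactly when $s>13/21$. Thus the limiting optimal dimension is **two early in sampling and one at the end**, the reverse of the population order. The limit of $\min_d\Delta_{d,T}-\operatorname{tr}\Sigma$ is $-1$, whereas $d=1$ and $s=5/6$ give $-4/3$. Early stopping therefore improves on every fully denoised model by at least $1/3$ in the limit.

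**The condition in (iii) cannot be dropped.** Take $\Sigma=I_{2n}$, $m=1$, $u=\log n$ and $t=T$. Then $\Gamma_T(\kappa)\to(1+\sqrt2)^2>4$, so $d^+(T)=0$ for large $n$. On the other hand, $\frac1n\sum_j\hat\lambda_j\to2$ and $\frac1n\sum_j\hat\lambda_j^2\to6$ in probability. Hölder's inequality gives $\frac1n\sum_j\hat\lambda_j^{1/2}\ge\sqrt{4/3}-o_{\mathbb P}(1)$. Hence $\Delta_{n,T}-\Delta_{0,T}=\sum_j(\hat\lambda_j-2\hat\lambda_j^{1/2})$ is negative with probability tending to one.

**The error in (i) is not always of order $\varepsilon$.** Take $\Sigma=\operatorname{diag}(2I_k,I_n)$ with $k/n\to\gamma$ small, and $u=\log n$. The budget $m=k$ gives $\kappa=2$ and $\rho_1=1$. The budget $m=1$ gives $\kappa\to2+\omega$, where $(1+\omega)^{-2}+4\gamma\omega^{-2}=1$, so $\omega\sim(2\gamma)^{1/3}$ as $\gamma\to0$. With this second budget the errors vanish and $\psi(\kappa)\to4+O(\omega^2)$. The theorem then yields $r_1\to1+\omega+O(\omega^2)$. Thus the exponent $1/4$ of $m/n$ cannot be raised above $1/3$.

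## 6 Conclusion

In the Gaussian model with a PCA autoencoder, comparing latent dimensions up to $m$ requires only $n\gg m$, and the comparison is governed by the threshold $\Gamma_t(\ell_j)=4$. Two questions remain open. We have not determined the best uniform exponent in Theorem 4.3(i), which lies between $1/4$ and $1/3$. We have also not determined the unrestricted optimum when $D\gtrsim n$ and the condition in (iii) fails, where dimensions comparable to $n$ can be better.

# Appendix

## A Proofs of the main results

### A.1 Proof of Proposition 4.1

Let $A_j=(\sqrt{v_iv_k}\,\hat o_i^\top\Sigma\hat o_k)_{i,k\le j}$. Then
$$\Delta_{j,t}=\operatorname{tr}\Sigma+\sum_{i\le j}v_i-2\operatorname{tr}A_j^{1/2}.$$
The last column of $A_j$ has the form $(b,v_jr_j)$. Set
$$q(y)=v_jr_j-b^\top(y^2I+A_{j-1})^{-1}b.$$
On $[0,\infty)$, this function lies between $q(0)=v_j\underline r_j$ and $v_jr_j$. The identity $\sqrt x=\frac1\pi\int_0^\infty\log(1+x/y^2)\,dy$ and the Schur determinant formula give
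$$\operatorname{tr}A_j^{1/2}-\operatorname{tr}A_{j-1}^{1/2}=\frac1\pi\int_0^\infty\log\frac{\det(I+A_j/y^2)}{\det(I+A_{j-1}/y^2)}\,dy=\frac1\pi\int_0^\infty\log\Big(1+\frac{q(y)}{y^2}\Big)dy.$$
By the same identity, the last expression lies between $\sqrt{v_j\underline r_j}$ and $\sqrt{v_jr_j}$. ∎

### A.2 Proof of Proposition 4.2

Put $\hat\Lambda_j=\operatorname{diag}(\hat\lambda_1,\dots,\hat\lambda_j)$ and $H=\hat\Lambda_j^{1/2}M_j^{-1}\hat\Lambda_j^{1/2}$. By hypothesis, the spectrum of $H$ lies in $[1-\alpha,1+\alpha]$. Since $H_{jj}=\hat\lambda_j/\underline r_j$ and $(H^{-1})_{jj}=r_j/\hat\lambda_j$, the first bounds follow.

The next bound is Kantorovich's inequality. From $(1-\alpha^2)H^{-1}\preceq2I-H$ we get
$$(1-\alpha^2)\,r_j/\underline r_j\le(2-H_{jj})H_{jj}\le1.$$

Finally, $v_j/\hat\lambda_j=s/\hat\lambda_j+1-s$ is nondecreasing in $j$. The two conditions make it smaller than $4/(1+\alpha)$ for $j\le d$, and larger than $4/(1-\alpha)$ for $j>d$. The increments (1) are thus negative up to $d$ and positive afterwards. ∎

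### A.3 Proof of Theorem 4.3

Call an event *likely* if its probability is at least $1-Ce^{-4u}$. We intersect $O(m)$ likely events. Since $m\le n\le e^u$ and $n\ge c^{-2}$, the total failure probability is at most $e^{-u}$ when $c$ is small.

**Part (i).** If $m=D$, Fact C.1 shows that the hypothesis of Proposition 4.2 is likely with $\alpha=C\varepsilon$. That proposition and the min–max principle give (i). If $m<D$, combine Lemmas B.4 and B.6.

**Part (ii).** By (i) and $\ell_j\le\psi_j$,
$$v_j(t)/\theta_j(t)=\Gamma_t(\ell_j)\big(1+O(\delta_j)\big)$$
uniformly in $t$. After enlarging $C$, the increment (1) is therefore negative when $\Gamma_t(\ell_j)\le4-C\delta_j$, and positive when $\Gamma_t(\ell_j)\ge4+C\delta_j$.

It remains to check that the sets defining $d^\pm(t)$ are initial segments of $\{1,\dots,m\}$. With $h(\ell)=\psi(\ell)/\ell$,
$$\ell(\Gamma_t(\ell)-4)\pm C(\varepsilon\ell+\sqrt\varepsilon\kappa)=sh+(1-s)(\psi-\ell)(h+1)-(3+s\mp C\varepsilon)\ell\pm C\sqrt\varepsilon\kappa .$$
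Both $h$ and $\psi-\ell$ are nonnegative and nonincreasing, so the right side decreases in $\ell$. As $\ell_j$ is nonincreasing in $j$, the claim follows.

**Part (iii).** Lemma B.7 gives $v_j(t)>4r_j\ge4\theta_j(t)$ for $m<j\le N$. ∎

### A.4 Proofs of Corollaries 4.4 and 5.1

Equation (2) implies
$$\kappa\le\lambda_{m+1}+\Big(\frac1n\sum_{k>m}\lambda_k^2\Big)^{1/2}.\tag{4}$$

For Corollary 4.4(a), take $m=D$. Then $\delta_j=\varepsilon$ and $\Gamma_t(\lambda_j)=s/\lambda_j+1-s$, so (3) is the stated condition.

For (b), take $m=A(d+1)$ with $A$ a large universal integer. If $D\le m$, use (a). Otherwise, (4) gives $\kappa\le2\lambda_{m+1}\le2\lambda_{d+1}/A$ once $C_\beta$ is large. For $j\le d+1$, we then have $\ell_j=\lambda_j$ and $\psi_j/\lambda_j=1+O_\beta(d/n)$. The stated conditions thus imply (3). They also imply $\Gamma_t(\kappa)\ge s/\kappa\ge3A/2$, so (iii) applies.

For Corollary 5.1, take $u=\log n$. By (4), $\kappa\to0$. Moreover, $\psi_j\to\lambda_j+\bar\nu$ and $\liminf\psi(\kappa)\ge\bar\nu$. Hence
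$$\inf_t\Gamma_t(\kappa)\ge\min(1,\psi(\kappa))\,\psi(\kappa)/\kappa^2\to\infty .$$
Apply (iii) for the first claim, and sum (1) using (i) for the second. ∎

## B Bounds on empirical principal components

Throughout, $m<D$ and $\varepsilon$ is smaller than a suitable universal constant. By rotational invariance, we take $\Sigma$ diagonal. Write the data matrix as $\sqrt n\,Z\Sigma^{1/2}$, where the columns $z_1,\dots,z_D$ of $Z$ are independent $\mathcal N(0,I_n/n)$. Set $Y=(z_1,\dots,z_m)$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$, and
$$B=\sum_{k>m}\lambda_kz_kz_k^\top,\qquad B_2=\sum_{k>m}\lambda_k^2z_kz_k^\top,$$
$$K=B+Y\Lambda Y^\top,\qquad L=B_2+Y\Lambda^2Y^\top,\qquad K_\ell=B+\ell YY^\top .$$
The matrix $Y$ is independent of $(B,B_2)$. We write $\mu_j(A)$ for the $j$-th largest eigenvalue of $A$, and identify scalars with multiples of the identity.

The Gram matrix $K$ has orthonormal eigenvectors $w_j$ with $Kw_j=\hat\lambda_jw_j$ and $\hat o_j=\hat\lambda_j^{-1/2}\Sigma^{1/2}Z^\top w_j$. Therefore
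$$\hat\lambda_jr_j=w_j^\top Lw_j,\qquad \hat\lambda_j\underline r_j=\min_{w\in\operatorname{span}(w_1,\dots,w_{j-1})}(w_j+w)^\top L(w_j+w).\tag{5}$$

Let $\nu=\frac1n\sum_{k>m}\lambda_k$ and $\psi_*=\psi(\kappa)$. We have $\psi(\ell)=\ell+\nu+\frac1n\sum_{k>m}\lambda_k^2/(\ell-\lambda_k)$. For $\ell\ge\kappa$, equation (2) gives
$$1-\psi'(\ell)=\frac1n\sum_{k>m}\frac{\lambda_k^2}{(\ell-\lambda_k)^2}\le\frac{\kappa^2}{\ell^2},\qquad\frac1n\sum_{k>m}\lambda_k^2\le\kappa^2,\qquad \ell\le\psi(\ell)-\nu\le2\ell .\tag{6}$$
If $\kappa\le1$, integrating the first inequality yields
$$\psi(1+\omega)-\psi(1)\ge\omega\,\frac{1+\omega-\kappa^2}{1+\omega}\qquad(\omega\ge0).\tag{7}$$

By Markov's inequality, a bound in $L^{4u}$ gives a likely bound up to a factor $e$. Fact C.1 and (6) thus show that the following event, which we use throughout, is likely:
$$\|Y^\top Y-I\|\le C\varepsilon,\qquad\|B-\nu\|\le C\kappa,\qquad\|B_2\|\le C\kappa^2.\tag{8}$$
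Fact C.1 also gives, for every fixed $n\times n$ matrix $A$,
$$\Big\|\,\big\|Y^\top AY-\tfrac1n\operatorname{tr}A\big\|\,\Big\|_{L^{4u}}\le C\big(\varepsilon\|A\|_F/\sqrt n+\varepsilon^2\|A\|\big).\tag{9}$$

For $x>\|B\|$, let $\Phi(x)=(Y^\top(x-B)^{-1}Y)^{-1}$. This is the usual reduction for low-rank perturbations (Benaych-Georges and Nadakuditi, 2011). Multiplying $K_\ell-x$ on both sides by $(x-B)^{-1/2}$ shows that
$$\mu_1(K_\ell)\le x\iff\Phi(x)\succeq\ell,\qquad\mu_m(K_\ell)\ge x\iff\Phi(x)\preceq\ell.\tag{10}$$

These objects are homogeneous in $\Sigma$. A lemma stated at the level $\ell=1\ge\kappa$ therefore applies at any deterministic level $\ell\ge\kappa$, after dividing $\Sigma$ by $\ell$.

### B.1 Training variances

The first lemma bounds $K_1$ from above and describes the vectors that almost attain the bound. It relies on Gaussian comparison, in the spirit of Han (2022).

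**Lemma B.1.** *Suppose $\kappa\le1$. For a universal $C_0$, it is likely that every unit vector $w$ satisfies the following.*

*(a) $w^\top K_1w\le\psi(1)+C_0\varepsilon$.*

*(b) If $\eta\ge\varepsilon$ and $w^\top K_1w\ge\psi(1)-\eta$, then $\big|w^\top B_2w+|Y^\top w|^2-1\big|\le C(\eta+\kappa\sqrt\eta)$.*

*(c) If $w^\top Kw\ge\psi(1)-1/4$, then $w^\top Lw\ge1/16$.*

*Proof.* For $k>m$, let $p_k=\lambda_k/(1-\lambda_k)$. Then $\frac1n\sum p_k=\psi(1)-1$ and $\sum p_k^2\le n$. Consider the compact convex set
$$\mathcal E=\Big\{e\in\mathbb R^D:\ e_1=\dots=e_m=0,\ \ \sum_{k>m}p_ke_k^2\le\psi(1)-1+2/\sqrt n\Big\}.$$
Let $g\sim\mathcal N(0,I_D/n)$, and let $g^\circ$ be $g$ with its first $m$ coordinates set to zero. By Chebyshev's inequality, $\operatorname{dist}(g^\circ,\mathcal E)$ vanishes with probability at least $1/2$. Its variance is at most $1/n$ by Fact C.2, so its mean is at most $\sqrt{2/n}$. Hence $\mathbb E\operatorname{dist}(g,\mathcal E)\le C\varepsilon$.

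If $h_{\mathcal E}$ is the support function of $\mathcal E$, then $\operatorname{dist}(\xi,\mathcal E)=\max_{|v|\le1}\{\langle\xi,v\rangle-h_{\mathcal E}(v)\}$. On the index set $|w|=1$, $|v|\le1$, compare the processes
$$w^\top Zv-h_{\mathcal E}(v)\qquad\text{and}\qquad\langle g',w\rangle+\langle g,v\rangle-h_{\mathcal E}(v),$$
where $g'\sim\mathcal N(0,I_n/n)$ is independent of $g$. Their means agree. The increment variance of the second exceeds that of the first by $\frac2n(1-\langle w,w'\rangle)(1-\langle v,v'\rangle)\ge0$. Fact C.3 gives
$$\mathbb E\max_{|w|=1}\operatorname{dist}(Z^\top w,\mathcal E)\le1+C\varepsilon .$$
The maximum is $1$-Lipschitz in $Z$, so by Fact C.2 it is likely to be at most $1+C\varepsilon$.

On this event, each $\xi=Z^\top w$ decomposes as $b+e$, with $e\in\mathcal E$ and $|b|^2\le1+C\varepsilon$. Note that $b_k=\xi_k$ for $k\le m$. For $k>m$, completing the square gives
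$$b_k^2+p_ke_k^2=\lambda_k\xi_k^2+(1+p_k)(b_k-\lambda_k\xi_k)^2 .$$
Consequently,
$$w^\top K_1w\le\psi(1)+2\varepsilon-1+|b|^2-\sum_{k>m}(b_k-\lambda_k\xi_k)^2 .\tag{11}$$
This proves (a).

Under the hypothesis of (b), inequality (11) forces $\big||b|^2-1\big|\le C\eta$ and $\sum_{k>m}(b_k-\lambda_k\xi_k)^2\le C\eta$. Also $\sum_{k>m}\lambda_k^2\xi_k^2=w^\top B_2w\le C\kappa^2$. Thus $\sum_{k>m}b_k^2=w^\top B_2w+O(\eta+\kappa\sqrt\eta)$, which proves (b).

For (c), add $\sum_{k\le m}(\lambda_k-1)\xi_k^2$ to both sides of (11). We obtain
$$\tfrac34-2\varepsilon\le\sum_{k\le m}\lambda_k\xi_k^2+2\sum_{k>m}\lambda_k\xi_kb_k\le2\langle b,\Sigma\xi\rangle\le2|b|\,(w^\top Lw)^{1/2}.\qquad∎$$

Applying (a) at the level $\kappa$ shows that it is likely that
$$\|B\|\le\psi_*+C_0\varepsilon\kappa .\tag{12}$$

For the matching lower bound, we apply Gaussian integration by parts to the soft spectral edge used by Batson et al. (2012) and Srivastava and Vershynin (2013).

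**Lemma B.2.** *There is a universal $C_1\ge C_0$ such that, if $\ell\ge\kappa$ and $\psi(\ell)\ge\psi_*+C_1\varepsilon\ell$, it is likely that $\mu_m(K_\ell)\ge\psi(\ell)-C_1\varepsilon\ell$.*

*Proof.* For any $\ell\ge\kappa$, let $\zeta=\zeta(\ell)>\|B\|$ be the unique solution of
$$\operatorname{tr}G=n/\ell,\qquad G=(\zeta-B)^{-1}.$$
It is smooth in $(\ell,Z)$. It satisfies $\ell\le\zeta\le\ell+\|B\|$ and $0<\partial_\ell\zeta=(\operatorname{tr}G)^2/(n\operatorname{tr}G^2)\le1$.

*Step 1: concentration.* Implicit differentiation gives $\nabla_{z_k}\zeta=2\lambda_kG^2z_k/\operatorname{tr}G^2$ for $k>m$. Hence
$$|\nabla\zeta|^2=4\operatorname{tr}(G^4B_2)/(\operatorname{tr}G^2)^2\le4\|B_2\|.$$
By Facts C.1 and C.2, it is likely that $|\zeta-\mathbb E\zeta|\le C\varepsilon\kappa$. In view of (12), there is a universal $A$ such that the condition
$$\mathbb E\zeta(\ell)\ge\psi_*+A\varepsilon\ell\tag{13}$$
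makes the event $\zeta\ge\|B\|+\varepsilon\ell$ likely.

*Step 2: the mean.* We show that (13) implies
$$\mathbb E\zeta(\ell)\ge\psi(\ell)-A'\varepsilon\ell\tag{14}$$
for a universal $A'$. Normalize $\ell=1$, so that $\operatorname{tr}G=n$ and $\|G\|\le n$. From $dG=G(dB)G-G^2d\zeta$ we get
$$\operatorname{div}_{z_k}(Gz_k)=n+n\lambda_kz_k^\top Gz_k+\lambda_kz_k^\top Hz_k,\qquad H=G^2-\frac{2G^4}{\operatorname{tr}G^2}.$$
The field $Gz_k$ and its first derivatives grow at most polynomially. Gaussian integration by parts therefore gives
$$(1-\lambda_k)\,\mathbb E\,z_k^\top Gz_k=1+\frac{\lambda_k}n\,\mathbb E\,z_k^\top Hz_k .$$
Taking the trace of $G(\zeta-B)=I$ gives $\zeta=1+\frac1n\sum_{k>m}\lambda_kz_k^\top Gz_k$. Thus
$$\mathbb E\zeta=\psi(1)+n^{-2}\,\mathbb E\operatorname{tr}(HQ),\qquad Q=\sum_{k>m}q_kz_kz_k^\top,\quad q_k=\frac{\lambda_k^2}{1-\lambda_k}.$$

At most one eigenvalue of $G^2$ exceeds $\frac12\operatorname{tr}G^2$. So $H$ has at most one negative eigenvalue, and that eigenvalue is at least $-\|G\|^2$. It follows that $\operatorname{tr}(HQ)\ge-\|G\|^2\|Q\|_F$.

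By (6), $\sum q_k\le n$ and $\sum q_k^2\le n$. Hence
$$\mathbb E\|Q\|_F^2=\tfrac1n\Big(\sum q_k\Big)^2+\big(1+\tfrac1n\big)\sum q_k^2\le3n .$$
Under (13), $\mathbb E\|G\|^4\le\varepsilon^{-4}+Cn^4e^{-4u}\le Cn^2$. The Cauchy–Schwarz inequality yields $\mathbb E\zeta\ge\psi(1)-C/\sqrt n$, which proves (14).

*Step 3: continuity.* Take $C_1>A+A'$, and let $\ell$ satisfy the hypothesis of the lemma. Suppose (13) fails at $\ell$. It holds at large levels, because $\zeta(\ell')\ge\ell'$ and $A\varepsilon<1$. By continuity, it holds with equality at some $\ell'>\ell$. Then (14) gives $(\psi(\ell')-\psi_*)/\ell'\le(A+A')\varepsilon$. This contradicts the hypothesis, since convexity makes $(\psi(\ell)-\psi_*)/\ell$ increasing on $[\kappa,\infty)$. So (13) and (14) hold at $\ell$.

*Step 4: adding $Y$.* Normalize $\ell=1$. It is now likely that $\zeta\ge\psi(1)-C\varepsilon$. Let $A''$ be a large constant and put $x=\zeta-A''\varepsilon$. If $C_1$ is large compared with $A''$, then by (12) it is likely that $x>\|B\|$ and $x\ge\psi(1)-C_1\varepsilon$. Condition on such a $B$. Then
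$$(x-B)^{-1}\succeq\tilde G:=G+A''\varepsilon G^2,\qquad\tilde G\preceq2G,\qquad\|G\|\le1/(A''\varepsilon).$$
Let $q=\frac1n\operatorname{tr}G^2\ge1$. By (9), it is likely that
$$Y^\top\tilde GY\succeq1+A''\varepsilon q-C\varepsilon\sqrt q-C\varepsilon/A''\succeq1,$$
where $C$ does not depend on $A''$, and $A''$ is chosen to give the last inequality. Thus $\Phi(x)\preceq1$, and (10) concludes the proof. ∎

Lemma B.2 does not reach the edge $\psi_*$. To reach it, we use the square-root behavior of $\psi^{-1}$ there, which is incompatible with having fewer than $m$ eigenvalues nearby.

**Lemma B.3.** *It is likely that $\hat\lambda_m\ge\psi_*-C\varepsilon\kappa$.*

*Proof.* Normalize $\kappa=1$. Put $\lambda=\lambda_{m+1}$, $\gamma=1-\lambda>0$ and $h=2C_1\varepsilon$. Since $K\succeq K_\lambda$, it suffices to prove $\mu_m(K_\lambda)>\psi_*-300h$.

For $1\le i\le146$, define $\omega_i>0$ by $\psi(1+\omega_i)=\psi_*+ih$. By (7), $\omega_i\le1$. Equation (2) gives
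$$\frac{ih}{\omega_i^2}=\frac1n\sum_{k>m}\frac{\lambda_k^2}{(1-\lambda_k)^2(1-\lambda_k+\omega_i)} .$$
Since $1-\lambda_k\ge\gamma$, it follows that
$$i/\omega_i^2\ \text{ is nonincreasing},\qquad i(\gamma+\omega_i)/\omega_i^2\ \text{ is nondecreasing}.\tag{15}$$
By Lemmas B.1(a) and B.2 and by (10), it is likely that $\|K_1\|\le\psi_*+h$ and that, for $2\le i\le145$,
$$1+\omega_{i-1}\preceq\Phi(\psi_*+ih)\preceq1+\omega_{i+1}.$$

Choose a unit $a\in\mathbb R^m$ such that $Ya$ is orthogonal to the first $m-1$ eigenvectors of $K_\lambda$. Define $F(i)$ by
$$1/F(i)=a^\top Y^\top(\psi_*+ih-K_\lambda)^{-1}Ya=a^\top\big(\Phi(\psi_*+ih)-\lambda\big)^{-1}a,$$
where the second equality is Woodbury's identity. Then
$$\gamma+\omega_{i-1}\le F(i)\le\gamma+\omega_{i+1}.\tag{16}$$

Suppose $\mu_m(K_\lambda)\le\psi_*-300h$. The spectral theorem gives $1/F(i)=\sum_k\alpha_k/(i+y_k)$, with $\alpha_k\ge0$ and $y_k\ge300$. So $F$ is increasing, and $F(145)/F(3)\le445/303<3/2$. Furthermore,
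$$\frac{F(i)-F(17)}{i-17}=F(i)F(17)\sum_k\frac{\alpha_k}{(i+y_k)(17+y_k)} .$$
The value of this expression at $i=143$ is at least $2/3$ of its value at $i=3$. Hence
$$F(143)-F(17)\ge6\,(F(17)-F(3)).\tag{17}$$

On the other hand, (15) and (16) give $\omega_4\le\omega_{16}/2$ and
$$\frac{\omega_{144}^2}{\omega_{16}^2}\le9\,\frac{\gamma+\omega_{144}}{\gamma+\omega_{16}}\le9\,\frac{F(145)}{F(3)}<16 .$$
Therefore $F(17)-F(3)\ge\omega_{16}/2$, while $F(143)-F(17)\le\omega_{144}-\omega_{16}<3\omega_{16}$. This contradicts (17). ∎

**Lemma B.4.** *There is a universal $C_2\ge2C_1$ such that, for each $j\le m$, it is likely that $|\hat\lambda_j-\psi_j|\le C_2\varepsilon\ell_j$.*

*Proof.* The matrix $K-K_{\ell_j}=Y(\Lambda-\ell_j)Y^\top$ has at most $j-1$ positive eigenvalues. So $\hat\lambda_j\le\mu_1(K_{\ell_j})$, and Lemma B.1(a) gives the upper bound.

If $\psi_j\ge\psi_*+C_1\varepsilon\ell_j$, then $\ell_j=\lambda_j$, and the same matrix has at most $m-j$ negative eigenvalues. So $\hat\lambda_j\ge\mu_m(K_{\ell_j})$, and Lemma B.2 gives the lower bound. Otherwise, use $\hat\lambda_j\ge\hat\lambda_m$ and Lemma B.3. ∎

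### B.2 Marginal and conditional test variances

We first evaluate $L$ on approximate eigenvectors of $K$.

**Lemma B.5.** *Suppose $\kappa\le1$, and fix $\eta\in[C_2\varepsilon,\sqrt\varepsilon]$. Put $\chi=\eta+\kappa\sqrt\eta$, $x=\psi(1)+2\eta$ and $G=(x-B)^{-1}$. It is likely that $x-B\succeq\eta$, that $\eta\|GY\|^2\le C\chi$, and that every unit $w$ with $|(K-\psi(1))w|\le\eta$ satisfies*
$$|w^\top Lw-1|\le C\chi .$$

*Proof.* Define $\ell>1$ by $\psi(\ell)=\psi(1)+3\eta$. Inequality (7) gives $\ell-1\le4\eta$ if $\kappa\le1/2$, and $\ell-1\le C\sqrt\eta$ in all cases. Hence $\ell\le1+C\chi\le2$.

By Lemmas B.1(a) and B.2, it is likely that $\|B\|\le\mu_1(K_1)\le x-3\eta/2$ and $\mu_m(K_\ell)\ge x$. Write $\Phi=\Phi(x)$. By (10),
$$1\preceq\Phi(x-\eta)\preceq\Phi\preceq\ell .$$
In particular, $\eta Y^\top G^2Y\preceq\Phi(x-\eta)^{-1}-\Phi^{-1}\preceq C\chi$.

Now let $w$ be as in the statement. Put $y=Y^\top w$ and $f=(x-K)w$, so that $|f|\le3\eta$ and $w=G(Y\Lambda y+f)$. Multiplying by $\Phi Y^\top$ gives $\Phi y-\Lambda y=\Phi Y^\top Gf$. Thus
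$$|\Lambda y-y|\le C\chi+C\sqrt{\eta\chi}\le C\chi.\tag{18}$$

The vector $\tilde w=w-GY\Phi y$ satisfies $Y^\top\tilde w=0$. Therefore
$$w^\top G^{-1}w=y^\top\Phi y+\tilde w^\top G^{-1}\tilde w,\qquad\tilde w^\top G^{-1}\tilde w=\tilde w^\top f .$$
By Cauchy–Schwarz, the second identity implies $\tilde w^\top G^{-1}\tilde w\le f^\top Gf\le9\eta$. The first then gives
$$w^\top K_\ell w\ge x-9\eta=\psi(\ell)-10\eta .$$
Lemma B.1(b) at the level $\ell$ yields $w^\top B_2w+\ell^2|y|^2=\ell^2+O(\chi)$. Since $w^\top Lw=w^\top B_2w+|\Lambda y|^2$, the claim follows from (18) and $\ell=1+O(\chi)$. ∎

The next lemma shows that conditioning on all preceding scores barely changes the variance.

**Lemma B.6.** *For each $j\le m$, it is likely that*
$$(1-C\delta_j)\ell_j^2\le\hat\lambda_j\underline r_j\le\hat\lambda_jr_j\le(1+C\delta_j)\ell_j^2 .$$

*Proof.* Normalize $\ell_j=1$ and write $\delta=\varepsilon+\kappa\sqrt\varepsilon$. Apply Lemma B.4, and Lemma B.5 with $\eta=C_2\varepsilon$. Keep the corresponding $x$ and $G$. We have
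$$|w_j^\top Lw_j-1|\le C\delta,\tag{19}$$
which gives the upper bound by (5). In particular, $a=\Lambda Y^\top w_j$ satisfies $|a|^2\le2$. By (6) and (8), we also have $\varepsilon\preceq x-B\preceq C$.

For the lower bound we estimate $w_i^\top Lw_j$ for $i<j$. Call $i$ *near* if $\hat\lambda_i\le\psi(1)+\sqrt\varepsilon$, and *far* otherwise.

*Step 1: near indices.* Let $w$ be a unit combination of the near $w_i$. Lemma B.5 with $\eta=\sqrt\varepsilon$ applies to both vectors $(w_j\pm w)/\sqrt2$. Subtracting the two estimates and maximizing over $w$ gives
$$\sum_{i\text{ near}}(w_i^\top Lw_j)^2\le C(\sqrt\varepsilon+\kappa\varepsilon^{1/4})^2\le C\delta.\tag{20}$$

*Step 2: a concentration bound.* For an $n\times n$ matrix $A$, set
$$e(A)=Y^\top Aw_j-\tfrac1n\operatorname{tr}(AG)\,a,\qquad\mathcal M(A)=\big\|Y^\top AGY-\tfrac1n\operatorname{tr}(AG)\big\|+\varepsilon\|Y^\top AG\| .$$
Since $w_j=GYa+(x-\hat\lambda_j)Gw_j$ and $|x-\hat\lambda_j|\le C\varepsilon$, we have $|e(A)|\le C\mathcal M(A)$ for all $A$.

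Let $q=\frac1n\operatorname{tr}G^2$. Given $B$ with $x-B\succeq\varepsilon$, inequality (9) makes it likely that $\|GY\|^2\ge q-C\sqrt q-C$. With Lemma B.5, this gives $q\le C\delta/\varepsilon$. Thus the event
$$\Omega=\{\varepsilon\preceq x-B\preceq C,\ \ \|B_2\|\le C,\ \ q\le C\delta/\varepsilon\}$$
is likely, and it depends only on $(B,B_2)$.

Condition on $(B,B_2)$ in $\Omega$, and let $A$ depend only on these matrices. Applying (9) to $AG$ and to $AG^2A^\top$ gives
$$\|\mathcal M(A)\|_{L^{4u}}\le C\|A\|\,\varepsilon(\sqrt q+1)\le C\|A\|\sqrt{\varepsilon\delta}.\tag{21}$$

*Step 3: far indices.* For far $i$, put $\tau_i=\hat\lambda_i-x\ge\sqrt\varepsilon/2$, and define
$$a_i=\frac{\Lambda Y^\top w_i}{1+\tau_i},\qquad R(\tau)=(1+\tau)(x+\tau-B)^{-1}.$$
The eigenvector equation reads $w_i=R(\tau_i)Ya_i$, or equivalently
$$Ya_i=(x-B)\frac{w_i}{1+\tau_i}+\frac{\tau_iw_i}{1+\tau_i}.$$
The $w_i$ are orthonormal, $\|x-B\|\le C$, and $Y^\top Y\succeq1/2$. So the matrix with columns $a_i$ has norm at most $C$, that is,
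$$\sum_{i\text{ far}}\langle a_i,b\rangle^2\le C|b|^2\qquad(b\in\mathbb R^m).\tag{22}$$

For $A\in\{I,B_2\}$, we have
$$w_i^\top Aw_j=\langle a_i,a\rangle\,\tfrac1n\operatorname{tr}\big(R(\tau_i)AG\big)+E_i^A,\qquad E_i^A=\big\langle a_i,e(R(\tau_i)A)\big\rangle.\tag{23}$$
The map $e$ is linear, $R(\tau)=I-\int_\tau^\infty R'$, and $\|R'(\tau)\|\le C/\tau^2$. By (22) and Minkowski's inequality,
$$\Big(\sum_{i\text{ far}}(E_i^A)^2\Big)^{1/2}\le C\mathcal M(A)+C\int_{\sqrt\varepsilon/2}^\infty\mathcal M(R'(\tau)A)\,d\tau .$$
By (21) and Minkowski's inequality again, the right side has conditional $L^{4u}$ norm at most $C\sqrt\delta$. Hence it is likely that $\sum_{i\text{ far}}(E_i^A)^2\le C\delta$ for both choices of $A$.

For $A=I$, the left side of (23) is zero. Since $GR(\tau_i)\succeq c$, this gives $|\langle a_i,a\rangle|\le C|E_i^I|$. Positivity of $GR(\tau_i)$ also gives $|\operatorname{tr}(R(\tau_i)B_2G)|\le\|B_2\|\operatorname{tr}(R(\tau_i)G)$, and therefore
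$$|w_i^\top B_2w_j|\le C|E_i^I|+|E_i^{B_2}| .$$
Finally, $w_i^\top Lw_j=(1+\tau_i)\langle a_i,a\rangle+w_i^\top B_2w_j$. We conclude that
$$\sum_{i\text{ far}}\frac{(w_i^\top Lw_j)^2}{(1+\tau_i)^2}\le C\delta.\tag{24}$$

*Step 4: conclusion.* Let $w\in\operatorname{span}(w_1,\dots,w_{j-1})$. By (20) and (24),
$$|w^\top Lw_j|\le C\sqrt\delta\,\big(|w|+|(K-x)w|\big)\le C\sqrt\delta\,\big(|w|+|\Lambda Y^\top w|\big).$$
We have $|\Lambda Y^\top w|^2\le w^\top Lw$ by the definition of $L$. Since $w^\top Kw\ge\hat\lambda_j|w|^2$, Lemma B.1(c) gives $|w|^2\le16\,w^\top Lw$. Consequently,
$$(w_j+w)^\top L(w_j+w)\ge w_j^\top Lw_j-C\sqrt{\delta\,w^\top Lw}+w^\top Lw\ge w_j^\top Lw_j-C\delta .$$
Equations (5) and (19) finish the proof. ∎

### B.3 Components beyond the budget

**Lemma B.7.** *There is a universal $C_3$ such that, on the event (8), $\Gamma_t(\kappa)\ge C_3$ implies $v_j(t)>4r_j$ for all $m<j\le N$.*

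*Proof.* Fix a universal $A$ with $\|B-\nu\|\le A\kappa$ on (8). Interlacing gives $\mu_n(B)\le\hat\lambda_j\le\mu_1(B)$, so $|\hat\lambda_j-\nu|\le A\kappa$. From $Y\Lambda Y^\top w_j=(\hat\lambda_j-B)w_j$ we get $|\Lambda Y^\top w_j|\le C\kappa$. By (5) and (8),
$$r_j\le C\kappa^2/\hat\lambda_j.\tag{25}$$

For a second bound, let $o'$ consist of the first $m$ coordinates of $\hat o_j$. The identity $Z\Sigma^{1/2}\hat o_j=\hat\lambda_j^{1/2}w_j$ gives $|Y\Lambda^{1/2}o'|\le\hat\lambda_j^{1/2}+\|B\|^{1/2}$. By (6) and (8),
$$r_j\le|\Lambda^{1/2}o'|^2+\lambda_{m+1}\le C\psi_*.\tag{26}$$

Put $\rho_*=\kappa^2/\psi_*$. The hypothesis reads $s+(1-s)\psi_*\ge C_3\rho_*$. There are two cases.

- If $\nu\ge2A\kappa$, then $\hat\lambda_j\ge\nu/2\ge c\psi_*$. So $v_j(t)\ge cC_3\rho_*$, while $r_j\le C\rho_*$ by (25).
- If $\nu<2A\kappa$, then $\psi_*\le C\kappa$, and hence $\psi_*\le C\rho_*$. So $v_j(t)\ge s\ge(C_3-C)\rho_*$, while $r_j\le C\rho_*$ by (26).

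In both cases a large $C_3$ suffices. ∎

## C Useful Gaussian inequalities

**Fact C.1.** *Let $\Xi$ be a $p\times q$ matrix with independent standard Gaussian entries, let $A$ be a real $p\times p$ matrix, and let $k\ge1$. Then*
$$\Big\|\,\big\|\Xi^\top A\Xi-(\operatorname{tr}A)I_q\big\|\,\Big\|_{L^k}\le C\big(\|A\|_F\sqrt{q+k}+\|A\|(q+k)\big).$$

This follows from the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1). Apply it to $a^\top\Xi^\top A\Xi b$, a quadratic form with matrix $ab^\top\otimes A$. Then take a union bound over $a,b$ in a $1/4$-net of the unit sphere of size at most $9^q$, and integrate the tail.

**Fact C.2** (Poincaré and Maurey–Pisier inequalities; see Pisier, 1986). *Let $g\sim\mathcal N(0,I/n)$ in any dimension, and let $f$ be locally Lipschitz with $f(g)$ integrable. For $k\ge2$,*
$$\operatorname{Var}f(g)\le\tfrac1n\mathbb E|\nabla f(g)|^2,\qquad\|f(g)-\mathbb Ef(g)\|_{L^k}\le C\sqrt{k/n}\;\big\||\nabla f(g)|\big\|_{L^k}.$$

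**Fact C.3** (Sudakov–Fernique inequality; Adler and Taylor, 2007, Theorem 2.2.3). *Let $U$ and $V$ be continuous Gaussian processes on a compact index set, with the same mean function. If $\operatorname{Var}(U_a-U_b)\le\operatorname{Var}(V_a-V_b)$ for all $a,b$, then $\mathbb E\max U\le\mathbb E\max V$.*
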